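# Dimension-Free Regret for Online Minimum Cut with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *online minimum cut with bandit feedback*, in which a player repeatedly chooses a cut of an $n$-vertex graph with hidden, changing edge weights and observes only the weight of that cut. This is a bandit linear optimization problem in dimension $\binom n2$, but algorithms based on a general linear optimization oracle do not solve it efficiently, since that oracle would compute maximum cuts. Even with unlimited computation, the standard regret bound for $T$ rounds is $O(n^{3/2}\sqrt T)$. We give a polynomial-time algorithm whose regret against an adaptive adversary is $\tilde O(\sqrt T+n^4)$ with high probability. We also prove a lower bound of $\Omega(\min\{T/n,\sqrt T+n^2\})$. Hence, for $T\ge n^8$, the optimal regret is $\tilde\Theta(\sqrt T)$, with no polynomial dependence on the size of the graph. The main ingredient is a bandit algorithm for Monge matrices whose regret is governed by the number of rows and columns rather than the number of entries.

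## 1 Introduction

In *bandit minimum cut*, a player is given a set $V$ of $n$ vertices and a number $T$ of rounds. In round $t$, an adversary puts nonnegative weights $\ell_t$ on the pairs of vertices, and the player chooses a nonempty proper subset $S_t\subset V$. The player pays the total weight $\ell_t(S_t)\in[0,1]$ of the pairs that $S_t$ separates, and sees nothing else. Performance is measured by the *regret*
$$R_T=\sum_{t=1}^T\ell_t(S_t)-L^*,\qquad L^*=\min_S\sum_{t=1}^T\ell_t(S).$$

Ito et al. [14] name minimum cut among the special cases of bandit linear optimization. They obtain regret $\tilde O(d^{3/2}\sqrt T)$ in dimension $d$ in polynomial time, given an oracle that minimizes any linear function over the action set. (Throughout, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors only.) Their oracle must accept weights of both signs. For cuts it would therefore solve the NP-hard maximum cut problem, although the problem to be learned is easy offline.

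This leads to our question: *what is the optimal regret for bandit minimum cut, and can it be attained in polynomial time?*

General bounds suggest a regret that grows polynomially with $n$. The dimension is $\Theta(n^2)$ and there are $2^{\Theta(n)}$ actions, so exponential weights gives $O(n^{3/2}\sqrt T)$ [4]. Discarding the cuts that are far from minimum does not lower the dimension, since the $\binom n2$ minimum cuts of a cycle are linearly independent as vectors indexed by vertex pairs. We show that the nonnegativity of the weights nevertheless removes the polynomial dependence on $n$ from the leading term.

### 1.1 Our Contribution

Let $\delta\in(0,1)$ and $\iota=\log(nT/\delta)$. Our main result is the following.

**Theorem 1.** *Against any adaptive adversary, Algorithm 1 has the following properties.*

- *With probability at least $1-\delta$,*
$$R_T=O\left(\sqrt{nL^*\iota^5}+n^4\iota^5\right).$$
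*Since $L^*\le 4T/n$, this is $\tilde O(\sqrt T+n^4)$.*
- *It uses no oracle, and its running time is polynomial in $n$, $T$ and $\log(1/\delta)$.*

The first term is optimal up to logarithmic factors, and some additive polynomial in $n$ is unavoidable.

**Theorem 2.** *For every even $n\ge4$, every $T$ and every algorithm, there is a random loss sequence, drawn before the game starts, for which*
$$\mathbf E[R_T]=\Omega\left(\min\{T/n,\ \sqrt T+n^2\}\right).$$

Cutting off a uniformly random vertex costs at most $4/n$ per round in expectation. The minimax expected regret is thus $\Theta(T/n)$ for $T\le n^3$ and $\tilde\Theta(\sqrt T)$ for $T\ge n^8$. We do not determine it between these ranges, where the additive terms $n^2$ and $n^4$ differ.

Table 1 compares our bound with earlier ones. Its $\sqrt T$ bounds improve on the trivial $O(T/n)$ only when $T\ge n^5$. In that whole range, Theorem 1 is at least as strong up to logarithmic factors, even with its additive term.

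Table 1: Leading term of the regret when cut weights lie in $[0,1]$, without logarithmic factors.

| Algorithm | Regret | Polynomial time |
|---|---|---|
| Oracle for nonnegative weights [12; 16] | $\mathrm{poly}(n)\,T^{2/3}$ | yes |
| Cutting-plane algorithm [14] | $n^3\sqrt T$ | with a maximum cut oracle |
| First-order algorithm [15] | $n^2\sqrt{L^*}\le 2n^{3/2}\sqrt T$ | with a maximum cut oracle |
| Exponential weights [4; 26] | $n^{3/2}\sqrt T$ | no |
| **Algorithm 1** | $\sqrt{nL^*}\le2\sqrt T$ | yes |

The algorithm combines three components.

The first is combinatorial. The near-minimum cuts of a graph can be arranged in matrices with only $\tilde O(n)$ rows and columns in total. Under any nonnegative weights, including those of future rounds, these matrices are *Monge*. This structure comes from offline minimum cut algorithms [10; 18; 22].

The second is a bandit algorithm for Monge matrices. Given any guess of the loss matrices, we select $\tilde O(n)$ entries such that, whenever the true matrices have a much smaller minimum, they differ from the guess on a selected entry. The difference is comparable to the excess cost of playing that entry, which makes it affordable to detect. We turn this into a regret bound for adversarial losses using exploration by optimization [8; 21].

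The third tracks the cumulative graph from bandit feedback, so that we know which cuts are nearly minimum. Constant relative accuracy suffices, and so the cost of this exploration enters only additively. The difficulty is that a typical cut may be far heavier than a minimum cut. We contract pairs of small effective resistance, and we explore with level sets of random vectors that vary little across heavy edges.

## 2 Related Work

Kakade et al. [16] and Hazan et al. [12] study online optimization with approximation oracles that accept only a restricted set of weights. Their bandit bounds grow as $T^{2/3}$.

Cut functions are submodular. Hazan and Kale [13] obtained $O(nT^{2/3})$ regret for bandit submodular minimization through the Lovász extension, a convex function of $n$ variables. For bandit convex optimization in dimension $n$, the best bound known to us is $\tilde O(n^{3/2}\sqrt T)$ [3]. This convex approach concerns cuts between two fixed terminals. Our result relies on properties of global minimum cuts.

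For a fixed graph and exact answers, Rubinstein et al. [23] and Mukhopadhyay and Nanongkai [22] find a minimum cut with $\tilde O(n)$ cut queries. Cohen-Addad et al. [6] do so with comparison queries in simple graphs. These algorithms combine answers about one unchanging graph, and they do not pay for the cuts they query. Appendix A adapts Karger's tree packing [18], the pruning of pairs of tree edges in [22], and the Monge property used in [10].

We also borrow several other ideas. Lemma 1 uses the classical divide-and-conquer search of monotone matrices (see [2]). Lemma 2 uses inverse gap weighting [1] in a form suited to small losses, as in [7]. The determinant argument in Lemma 5 follows online row sampling [5], and the estimator in Algorithm 3 is related to those used for bandit principal component analysis [19].

## 3 Problem Setting

Let $E$ be the set of all pairs of vertices. For $w\in\mathbb R^E$ and $S\subseteq V$, let $w(S)$ be the total weight of the pairs with exactly one vertex in $S$. A *cut* is a set $S\notin\{\emptyset,V\}$, identified with its complement. For $w\ge0$, let $\lambda(w)$ be the minimum weight of a cut.

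The adversary may choose $\ell_t$ using the whole past, but not the player's random choices in round $t$. We write $G_t=\sum_{s<t}\ell_s$, so that $L^*=\lambda(G_{T+1})$.

*Assumption 1.* For every $t$, we have $\ell_t\ge0$, and $\ell_t(S)\le1$ for all $S$.

A uniformly random subset separates each pair with probability $1/2$, so $\|\ell_t\|_1\le2$. Averaging over single vertices then gives $L^*\le4T/n$. We assume $n,T\ge2$ and measure running time in real arithmetic with square roots.

## 4 Preliminaries

### 4.1 Grids and Monge Matrices

A matrix $M$ is *Monge* if
$$M_{il}+M_{kj}\le M_{ij}+M_{kl}\qquad\text{for all } i<k,\ l<j.\tag{1}$$

*Definition 1.* Let $X_1\subset\dots\subset X_a$ and $Y_1\subset\dots\subset Y_b$ be subsets of $V$ with $X_a\cap Y_b=\emptyset$, such that every $X_i\cup Y_j$ is a cut. The array $(X_i\cup Y_j)_{i,j}$ is a *grid* of *size* $a+b$. A single cut is a $1\times1$ grid with $Y_1=\emptyset$.

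For $i<k$ and $l<j$, the sets $X_i\cup Y_j$ and $X_k\cup Y_l$ have intersection $X_i\cup Y_l$ and union $X_k\cup Y_j$. By submodularity of cut functions, the matrix $(w(X_i\cup Y_j))_{i,j}$ is Monge for every $w\ge0$.

### 4.2 Standard Tools

**Fact 1 (tree packing; see [18] and Chapter 51 of [24]).** If $w\ge0$ and $\lambda(w)>0$, one can compute in polynomial time a distribution over polynomially many spanning trees that includes each $e\in E$ with probability at most $2w_e/\lambda(w)$.

**Fact 2 (heavy paths [25]).** The edges of an $n$-vertex tree can be partitioned efficiently into paths so that every path in the tree shares edges with only $O(\log n)$ of them.

**Fact 3 (Freedman [9]).** Suppose a martingale starts at zero, has increments bounded by $J$ in absolute value, and has total conditional variance at most $U$. With probability at least $1-2e^{-u}$, its absolute value is $O(\sqrt{Uu}+Ju)$ at all times.

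**Fact 4 (ellipsoid method [11]).** Suppose a convex set with a polynomial-time separation procedure lies in a known cube and contains a cube whose side is $\zeta$ times as long. Then a point of the set can be found in time polynomial in the dimension and $\log(1/\zeta)$.

We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. Since $e^y\le1+2y$ on $[0,1]$, it implies that adapted variables $y_t\in[0,1]$ satisfy
$$\sum_t y_t\le2\sum_t\mathbf E[y_t\mid\text{past}]+\log(1/\delta)\tag{2}$$
with probability at least $1-\delta$.

## 5 Algorithm for Bandit Minimum Cut

We first state the guarantees of the three components. They are proved in Appendices A, B and C. Put $\delta'=\delta/(4T)$.

**Proposition 1 (covering).** *Given $H\ge0$ with $\lambda(H)>0$, one can compute in polynomial time a family of grids of total size $O(n\log^2n)$ that contains every cut $S$ with $H(S)\le\frac54\lambda(H)$.*

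Consider a family of arrays with $P$ rows and columns in total. Let $\mathcal C$ be the set of their positions. Let $\mathcal M$ be the polytope of vectors $M\in[0,1]^{\mathcal C}$ that are Monge on each array. In the *Monge bandit problem*, an adaptive adversary picks $M_t\in\mathcal M$, and the player picks $a_t\in\mathcal C$ and observes $M_t(a_t)$. Define
$$D=2P\lceil\log_2(P+1)\rceil\left(1+\lfloor\log_{3/2}(2T+1)\rfloor\right).$$

**Proposition 2 (Monge bandits).** *For $\kappa\in(0,1/4]$, Algorithm 2 runs in time polynomial in $P$, $T$ and $\log(1/\kappa)$. With probability at least $1-\delta'$, for all $t\le T$ and $b\in\mathcal C$,*
$$(1-2\kappa)\sum_{s\le t}M_s(a_s)\le\sum_{s\le t}M_s(b)+O\left(\frac D\kappa\log\frac P{\delta'}\right).$$

The third component, Algorithm 3, is a *tracker* with a scale parameter $\Lambda$. At the start of round $t$ it supplies weights $H_t\ge0$ and a partition $\mathcal P_t$ of $V$ into *clusters*. When it is offered a round, it either plays a cut or declines. Let $\Gamma=C_0(n\iota)^{7/2}$, where $C_0$ is a sufficiently large absolute constant.

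**Proposition 3 (tracking).** *Let $22\Gamma\le\Lambda\le3T$, and suppose each round is offered to the tracker with conditional probability $\Gamma/\Lambda$. The tracker runs in polynomial time, and with probability at least $1-\delta'$ the following hold.*

**(a)** *For every round $t$ and cut $S$,*
$$\left|\min\{H_t(S),2\Lambda\}-\min\{G_t(S),2\Lambda\}\right|\le\Lambda/20.$$
*Moreover, if $G_t(S)\le2\Lambda$, then $S$ is a union of clusters of $\mathcal P_t$.*

**(b)** *The total loss of the cuts played by the tracker is $O(n^4\iota^4)$.*

**(c)** $\sum_t|\mathcal P_t|^{-1}\sum_{C\in\mathcal P_t}\ell_t(C)=O(\Lambda\iota\log n)$.

### 5.1 Algorithm

Let $\Lambda_k=22\Gamma\cdot1.1^{k-1}$ for $k\ge1$. If $\Lambda_1\ge2T$, Theorem 1 follows from $R_T\le T$, so assume otherwise. Let $K=O(\log T)$ be the least index with $\Lambda_K\ge2T$. We run one tracker for each of $\Lambda_1,\dots,\Lambda_K$ and denote the outputs of tracker $k$ by $H_t^{(k)}$ and $\mathcal P_t^{(k)}$. Note that $\sum_k\Gamma/\Lambda_k\le1/2$.

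---

**Algorithm 1** Bandit minimum cut

Set $k=0$. In each round $t$:

1. While $\lambda(H_t^{(k+1)})\ge\Lambda_{k+1}$, increase $k$ by one.
2. If $k$ has changed, compute the grids of Proposition 1 for $H_t^{(k)}$. Start a new copy of Algorithm 2 on them, with $\kappa=\sqrt{D\iota/\Lambda_k}$.
3. Offer the round to at most one tracker, choosing tracker $j$ with probability $\Gamma/\Lambda_j$.
4. If no tracker plays, choose the cut as follows. If $k=0$, play a uniformly random cluster of $\mathcal P_t^{(1)}$. If $k\ge1$, run one round of the current copy of Algorithm 2.

---

We have $D=O(n\log^3n\log T)$, so $\kappa\le1/4$ when $C_0$ is large. If any step of any component cannot be carried out, the player makes arbitrary choices from then on. This does not happen on the event considered below.

### 5.2 Regret Analysis

*Proof of Theorem 1.* The running time bound follows from the three propositions. With probability at least $1-\delta$, Propositions 2 and 3 hold for all copies, and (2) holds with $\delta'$ for the losses of Step 4 while $k=0$. We work on this event.

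Call the rounds played with a given value of $k$ *epoch $k$*, and let $Y_k$ be the total loss of Step 4 in that epoch. By Proposition 3(a), the value $k\ge1$ is reached only if $L^*\ge0.95\Lambda_k$. In particular, $k$ never reaches $K$. In every round $t$ of epoch $k$, the test in Step 1 has failed, so Proposition 3(a) also gives
$$\lambda(G_t)\le1.05\Lambda_{k+1}.\tag{3}$$

In epoch $0$, (3) and Proposition 3(a) show that there are at least two clusters, so Step 4 plays a cut. By Proposition 3(c) and (2),
$$Y_0=O(\Gamma\iota\log n)=O(n^4\iota^5).$$
By Proposition 3(b), the $K$ trackers also lose $O(n^4\iota^5)$ in total.

Now let epoch $k\ge1$ consist of rounds $s,\dots,t$, and let $S$ be a minimum cut of $G_{t+1}$. By (3),
$$G_s(S)\le\lambda(G_{t+1})\le1.155\Lambda_k+1\le1.2\Lambda_k.$$
Hence $H_s^{(k)}(S)\le1.25\Lambda_k\le1.25\lambda(H_s^{(k)})$, and $S$ belongs to one of the grids of this epoch. Its loss during the epoch is
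$$G_{t+1}(S)-G_s(S)\le\lambda(G_{t+1})-\lambda(G_s)\le1.2\Lambda_k.$$
As losses are nonnegative, this also bounds its loss in the rounds given to Algorithm 2. Proposition 2 and the choice of $\kappa$ yield
$$Y_k\le\lambda(G_{t+1})-\lambda(G_s)+O\left(\sqrt{D\iota\Lambda_k}\right).$$
The differences of minimum cut values telescope to at most $L^*$, as in the be-the-leader argument [17]. The scales grow geometrically and are at most $L^*/0.95$. The remaining terms therefore sum to $O(\sqrt{nL^*\iota^5})$. $\square$

## A Covering Near-Minimum Cuts by Grids

*Proof of Proposition 1.* Put $\lambda=\lambda(H)$, and call a cut *small* if its weight is at most $5\lambda/4$. Say that a spanning tree *captures* a cut if at most two of its edges cross the cut.

A tree drawn from Fact 1 crosses a small cut at least once, and at most $5/2$ times in expectation. It therefore captures the cut with probability at least $1/4$. Each tree captures $\binom n2$ cuts, so there are at most $2n^2$ small cuts, and they can be listed. Some tree in the support captures a quarter of any given set of small cuts. Greedy selection thus gives $O(\log n)$ trees that capture all of them. It remains to cover the small cuts captured by one tree with grids of total size $O(n\log n)$.

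The $n-1$ cuts crossing one tree edge become $1\times1$ grids. Deleting two tree edges $e,f$ leaves a middle component and two outer components, $X$ beyond $e$ and $Y$ beyond $f$. The corresponding cut is $X\cup Y$. Call $e$ and $f$ *partners* if this cut is small. Let $H(X,Y)$ be the weight between $X$ and $Y$. Since $H(X),H(Y)\ge\lambda$, partners satisfy
$$2H(X,Y)=H(X)+H(Y)-H(X\cup Y)\ge H(X)-\lambda/4\ge\tfrac34H(X).$$

Fix $e$ and one side of it, so that $X$ is fixed. The sets $Y$ belonging to partners on that side are pairwise nested or disjoint. By the inequality, no three are pairwise disjoint, so at most two are minimal. All partners of $e$, on both sides, thus lie on at most four tree paths. These meet $O(\log n)$ of the heavy paths of Fact 2.

Suppose two sets of edges lie on a common tree path, on opposite sides of one of its vertices. Their outer components form two chains, and the cuts obtained by taking one edge from each set form a grid. We use this in two ways.

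- *Partners on different heavy paths.* For each pair of heavy paths, keep only the edges that have a partner on the other path. Split each path at its vertex nearest to the other. The at most four pairs of halves give grids, and we discard the empty ones.
- *Partners on the same heavy path.* Split the path at a middle vertex, form the grid of the two halves, and recurse on each half.

In both cases, each tree edge indexes a row or a column of $O(\log n)$ grids. $\square$

## B Algorithm for Monge Bandits

### B.1 Preliminary: Small Certificates

The first lemma selects at most $D$ entries from which all other entries can be bounded below.

**Lemma 1.** *Let $\bar M\in\mathcal M$, $\sigma\ge1/(2T)$, and $s(a)=\bar M(a)-\min\bar M+\sigma$. There is a set $\mathcal Q\subseteq\mathcal C$ with $|\mathcal Q|\le D$ such that every $b\in\mathcal C$ has $a_0,a_1,a_2\in\mathcal Q$ satisfying*
$$s(a_0)\le\tfrac34\left(s(a_1)+s(a_2)\right)\quad\text{and}\quad M(b)\ge M(a_1)+M(a_2)-M(a_0)\ \text{ for all }M\in\mathcal M.$$

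*Proof.* In each array, group the rows according to the interval $[1.5^h\sigma,1.5^{h+1}\sigma)$ that contains their minimum value of $s$. Since $\sigma\le s\le\sigma+1$, there are at most $1+\lfloor\log_{3/2}(2T+1)\rfloor$ groups. Treat each group, with all columns, as a separate array. By (1), the column $c(k)$ of the leftmost minimum of $\bar M$ in row $k$ is nondecreasing in $k$.

We process rectangles $I\times J$ with $c(I)\subseteq J$ recursively, beginning with the whole group. Let $k$ be the middle row of $I$ and let $l=c(k)$. Add $\{k\}\times J$ and $I\times\{l\}$ to $\mathcal Q$. Then recurse on the subrectangles $\{i<k,\ j\le l\}$ and $\{i>k,\ j\ge l\}$.

At one level of the recursion, the row intervals are disjoint, and consecutive column intervals share at most one column. A level therefore adds at most twice the number of rows and columns. There are at most $\lceil\log_2(P+1)\rceil$ levels, so $|\mathcal Q|\le D$.

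If $b\in\mathcal Q$, take $a_0=a_1=a_2=b$. Any other $b=(i,j)$ is dropped at some step, at which either $i<k,\ j>l$ or $i>k,\ j<l$. Take $a_0=(k,l)$, $a_1=(i,l)$ and $a_2=(k,j)$. The second inequality is (1). The first holds because $s(a_0)<1.5^{h+1}\sigma$, while $s\ge1.5^h\sigma$ on the whole group. $\square$

Set $\eta=\kappa/(6000D)$.

**Lemma 2.** *For every $\bar M\in\mathcal M$ there is a distribution $q$ on $\mathcal C$ such that, for all $M\in\mathcal M$ and $b\in\mathcal C$,*
$$(1-\kappa)\langle q,\bar M\rangle\le M(b)+\frac1T+\frac1{2\eta}\sum_aq_a\left(\sqrt{M(a)}-\sqrt{\bar M(a)}\right)^2.\tag{4}$$

*Proof.* Let $m=\min\bar M$ and $\sigma=(\kappa m+1/T)/2$, and apply Lemma 1. Put mass $\sigma/(Ds(a))$ on each $a\in\mathcal Q$, and put the remaining mass on a minimizer of $\bar M$. Then $\langle q,\bar M\rangle\le m+\sigma$.

Write $h_a=|\sqrt{M(a)}-\sqrt{\bar M(a)}|$ and $J=(D/\kappa)\sum_aq_ah_a^2$. The last term of (4) is $3000J$, so we may assume $3000J<m+\sigma$. Put $\beta=\kappa J/\sigma$. Since $\kappa m\le2\sigma$, we have $\beta\le10^{-3}$ and $\beta m\le2J$.

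For $a\in\mathcal Q$, we have $h_a^2\le\beta s(a)$ and $\bar M(a)\le s(a)+m$. Hence
$$
\begin{aligned}
|M(a)-\bar M(a)|&\le2h_a\sqrt{\bar M(a)}+h_a^2\le(2\sqrt\beta+\beta)s(a)+2\sqrt{\beta m\,s(a)}\\
&\le\frac{s(a)}{14}+\frac{s(a)}{14}+14\beta m\le\frac{s(a)}7+28J.
\end{aligned}
$$
Both inequalities of Lemma 1 now give
$$M(b)\ge m-\sigma+\tfrac67\left(s(a_1)+s(a_2)\right)-\tfrac87s(a_0)-84J\ge m-\sigma-84J.$$
Finally, $(1-\kappa)(m+\sigma)\le m-\kappa m+\sigma=m-\sigma+1/T$, which proves (4). $\square$

### B.2 Algorithm

The algorithm keeps a weight for each position. In each round, one convex program chooses both the sampling distribution and the update of the weights.

Let $c_0=1$ and $c_1=1/(1+\eta(1-\kappa))$. Given a positive probability vector $\pi$ on $\mathcal C$ and positive variables $u_{aby}$, indexed by $a,b\in\mathcal C$ and $y\in\{0,1\}$, define
$$\bar q_a(u)=\min_{y\in\{0,1\}}c_y\Big(\sum_b\frac{\pi_b}{u_{aby}}\Big)^{-1}.$$
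This function is concave and nondecreasing in $u$. We require
$$\sum_a\bar q_a(u)\ge1,\tag{5}$$
$$\sum_a\big[(1-M(a))u_{ab0}+M(a)u_{ab1}\big]-\eta M(b)\le1+\frac{3\eta}T\qquad(b\in\mathcal C,\ M\in\mathcal M).\tag{6}$$

---

**Algorithm 2** Monge bandits

Set $W_b=1$ for all $b\in\mathcal C$. In each round:

1. Set $\pi=W/\|W\|_1$ and find $u$ satisfying (5) and (6).
2. Draw $a$ from $q=\bar q(u)/\|\bar q(u)\|_1$, play it, and observe its loss $z\in[0,1]$.
3. For every $b$, divide $W_b$ by $\phi_b=((1-z)u_{ab0}+zu_{ab1})/q_a$.

---

**Lemma 3.** *A solution of (5) and (6) exists and can be found in polynomial time.*

*Proof.* We first show that some $u$ satisfies (5) and also (6) with $2\eta/T$ in place of $3\eta/T$. As $\mathcal M$ is a polytope, (6) amounts to finitely many linear constraints. By the minimax theorem, it suffices to show that every convex combination of their left sides has infimum at most $1+\eta/T$ subject to (5).

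Such a combination is specified by a distribution $\mu$ over $b$ and vectors $M^b\in\mathcal M$. Let $\bar M=\mathbf E_{b\sim\mu}M^b$, and take $q$ from Lemma 2. Define $f_{a0},f_{a1}\in\mathbb R^{\mathcal C}$ by
$$f_{a0}(b)=\sqrt{\mu_b(1-M^b(a))},\qquad f_{a1}(b)=\sqrt{\mu_bM^b(a)},$$
and set
$$u_{aby}=\frac{q_a\sqrt{\pi_b}\,\langle\sqrt\pi,f_{ay}\rangle}{c_y\,f_{ay}(b)}.$$
Any zero entries of $q$ or $f$ are replaced here by positive numbers tending to zero. Then $\bar q(u)=q$, so (5) holds. The value of the convex combination is at most
$$\sum_aq_a\sum_y\frac{\langle\sqrt\pi,f_{ay}\rangle^2}{c_y}-\eta\,\mathbf E_\mu M^b(b).\tag{7}$$

Fix $a$. The Gram matrix of $f_{a0},f_{a1}$ has trace $1$. If $\Delta_a$ is its determinant, its largest eigenvalue is thus at most $1-\Delta_a$. Since $\sqrt\pi$ is a unit vector and $\|f_{a1}\|^2=\bar M(a)$, the inner sum in (7) is at most
$$1-\Delta_a+\eta(1-\kappa)\bar M(a).$$
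Write $M^b(a)=\sin^2\theta_b$ with $\theta_b\in[0,\pi/2]$. For independent $b,b'\sim\mu$, Lagrange's identity gives
$$\Delta_a=\tfrac12\mathbf E\sin^2(\theta_b-\theta_{b'})\ge\tfrac12\mathbf E(\sin\theta_b-\sin\theta_{b'})^2=\mathrm{Var}\sqrt{M^b(a)}\ge\tfrac12\mathbf E\left(\sqrt{M^b(a)}-\sqrt{\bar M(a)}\right)^2.$$
The last step uses $\mathbf E\sqrt{M^b(a)}\le\sqrt{\bar M(a)}$. Averaging (4) over $b\sim\mu$, with $M=M^b$, now bounds (7) by $1+\eta/T$.

Starting from the resulting $u$, we may increase every coordinate by up to $\eta/(T|\mathcal C|)$ and still satisfy (5) and (6). The constant vectors $M=0$ and $M=1$ show that all feasible coordinates are at most $2$. Separation for (6) consists of one linear program over $\mathcal M$ for each $b$. Hence Fact 4 applies. $\square$

### B.3 Regret Analysis

*Proof of Proposition 2.* By (5), we have $q_a\le\bar q_a(u)$. Convexity of $x\mapsto1/x$ and $\eta\le\kappa$ give
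$$\sum_b\frac{\pi_b}{\phi_b}\le(1-z)c_0+zc_1\le\exp(-\eta(1-2\kappa)z).$$
After $t$ rounds, therefore,
$$W_b\le\|W\|_1\le|\mathcal C|\exp\Big(-\eta(1-2\kappa)\sum_{s\le t}M_s(a_s)\Big).$$

By (6), the conditional mean of $\phi_b$ in round $s$ is at most $\exp(\eta(M_s(b)+3/T))$. Ville's inequality and a union bound show that, with probability at least $1-\delta'$, for all $b$ and $t\le T$,
$$\frac1{W_b}\le\frac{|\mathcal C|}{\delta'}\exp\Big(\eta\sum_{s\le t}M_s(b)+3\eta\Big).$$
Multiply the last two bounds, take logarithms, and use $|\mathcal C|\le P^2$. $\square$

## C Algorithm for Tracking the Cumulative Graph

### C.1 Algorithm

For $e=uv$, let $\chi_e=\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$. Define the Laplacian and its regularization by
$$\mathcal L(w)=\sum_ew_e\chi_e\chi_e^\top,\qquad\mathcal A(w)=\mathcal L(w)+\frac\Lambda nI.$$
Then $w(S)=\mathbf 1_S^\top\mathcal L(w)\mathbf 1_S$. Since $\mathbf 1_X-\mathbf 1_Y=\mathbf 1_{X\setminus Y}-\mathbf 1_{Y\setminus X}$, the parallelogram law gives
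$$2\,\mathbf 1_X^\top\mathcal L(w)\mathbf 1_Y=w(X)+w(Y)+w(X\triangle Y)-2w(X\setminus Y)-2w(Y\setminus X).\tag{8}$$
Set $\gamma=\Gamma/\Lambda$, $\varepsilon=1/240$ and $r=6\sqrt{n\iota/\Lambda}$.

---

**Algorithm 3** Tracker at scale $\Lambda$

Set $\hat{\mathcal L}=0$. Initially, every vertex is the representative of its own cluster. At the start of round $t$:

1. Find $H_t\ge0$ with $-2\varepsilon\mathcal A(H_t)\preceq\hat{\mathcal L}-\mathcal L(H_t)\preceq2\varepsilon\mathcal A(H_t)$. Put $A_t=\mathcal A(H_t)$ and $\omega_t(e)=\chi_e^\top A_t^{-1}\chi_e$.
2. While two representatives $u,v$ have $\omega_t(uv)<1/(4\Lambda)$, merge their clusters and keep $u$ as the representative. Let $\mathcal P_t$ be the resulting partition, and let $\rho_t$ map each vertex to its representative.

If the round is offered:

3. Factor $A_t=FF^\top$. Draw independent uniform $\xi,\xi'\in\{\pm1\}^n$, and set $g=F^{-\top}\xi$ and $g'=F^{-\top}\xi'$. Decline if $\max\{\|g\|_\infty,\|g'\|_\infty\}>r$.
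4. Draw independent uniform $\theta,\theta'\in[-r,r]$. Set $X=\{v:g_v>\theta\}$ and $Y=\{v:g'_v>\theta'\}$.
5. Choose one of the five sets on the right side of (8) uniformly. Call it $Z$ and its coefficient $c$. Decline if $\rho_t^{-1}(Z)\in\{\emptyset,V\}$.
6. Play $\rho_t^{-1}(Z)$, observe its loss $y$, and add $\dfrac{5r^2cy}\gamma A_t(gg'^\top+g'g^\top)A_t$ to $\hat{\mathcal L}$.

---

### C.2 Accuracy and Cost

Obtain $\ell'_t$ from $\ell_t$ by moving the weight of each pair $uv$ to $\rho_t(u)\rho_t(v)$ and deleting loops. Thus $\ell'_t(Z)=\ell_t(\rho_t^{-1}(Z))$, and declining in Step 5 has the same effect as observing $y=0$. Put $G'_t=\sum_{s<t}\ell'_s$ and $B_t=\mathcal A(G'_t)$.

Call round $t$ *accurate* if, at the start of every round $s\le t$,
$$-\varepsilon B_s\preceq\hat{\mathcal L}-\mathcal L(G'_s)\preceq\varepsilon B_s.\tag{9}$$
In an accurate round, every point of $G'_t+[0,1]^E$ is feasible in Step 1, because $n\le\varepsilon\Lambda/n$. Fact 4 therefore finds $H_t$ within $[0,2T+1]^E$. Combining (9) with Step 1 gives
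$$\tfrac{59}{60}B_t\preceq A_t\preceq\tfrac{61}{60}B_t.\tag{10}$$

**Lemma 4.** *Proposition 3(a) holds in every accurate round.*

*Proof.* Suppose $G_t(S)\le2\Lambda$. By induction on $t$, the set $S$ was a union of clusters in all earlier rounds, so $G'_t(S)=G_t(S)$. By (10), $\mathbf 1_S^\top A_t\mathbf 1_S\le4\Lambda$. If $S$ separates a pair $e$, the Cauchy–Schwarz inequality gives
$$1=(\chi_e^\top\mathbf 1_S)^2\le4\Lambda\,\omega_t(e).$$
Thus Step 2 merges no clusters across $S$.

If instead $G_t(S)>2\Lambda$, let $s\le t$ be the first round with $G_s(S)>2\Lambda$. Then $G'_t(S)\ge G'_s(S)=G_s(S)>2\Lambda$.

In both cases, (10) gives $|H_t(S)-G'_t(S)|\le(G'_t(S)+\Lambda)/60$, and the claimed inequality follows. $\square$

**Lemma 5.** *Summed over the accurate rounds with $|\mathcal P_t|\le k$,*
$$\sum_{t,e}\ell'_{t,e}=O(k\Lambda\iota)\qquad\text{and}\qquad\sum_{t,e}\ell'_{t,e}\sqrt{\omega_t(e)}=O(k\sqrt\Lambda\,\iota).$$

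*Proof.* We have $\mathrm{tr}(B_t^{-1}\mathcal L(\ell'_t))\le4n/\Lambda\le1$. By (10),
$$\sum_e\ell'_{t,e}\,\omega_t(e)\le2\,\mathrm{tr}(B_t^{-1}\mathcal L(\ell'_t))\le4\log\frac{\det B_{t+1}}{\det B_t}.$$
Let $s$ be the first round in the sum. From then on, all weights $\ell'_t$ lie on pairs within a fixed set of at most $k$ representatives. Hence at most $k$ eigenvalues of $B_s^{-1}B_{t+1}$ differ from $1$, and each is at most $1+T$. Telescoping gives
$$\sum_{t,e}\ell'_{t,e}\,\omega_t(e)=O(k\iota).$$
After Step 2, we have $\omega_t(e)\ge1/(4\Lambda)$ on the support of $\ell'_t$. Both bounds follow. $\square$

Set $z_t=r^{-1}\sum_e\ell'_{t,e}\sqrt{\omega_t(e)}$. Lemma 5 with $k=n$ gives
$$\sum_{t\text{ accurate}}z_t=O(\Lambda\sqrt{n\iota}).\tag{11}$$

**Lemma 6.** *Condition on the past and on $\ell_t$ in an accurate round. The tracker's expected loss is at most $\gamma z_t$. Moreover, fix $x\in\mathbb R^n$, let $a=x^\top A_tx$, and let $\Delta$ be the change of $x^\top\hat{\mathcal L}x$ in this round. Then*
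$$|\Delta|\le\frac{20r^2na}\gamma,\qquad\mathbf E\Delta^2\le\frac{700r^4a^2z_t}\gamma,\qquad\left|\mathbf E\Delta-x^\top\mathcal L(\ell'_t)x\right|\le16ne^{-18\iota}a.$$

*Proof.* Put $\alpha=x^\top A_tg$ and $\alpha'=x^\top A_tg'$. These are independent Rademacher sums with $\alpha^2\le na$, $\mathbf E\alpha^2=a$ and $\mathbf E\alpha^4\le3a^2$, and likewise for $\alpha'$. When the tracker plays, $\Delta=10r^2cy\alpha\alpha'/\gamma$. This gives the bound on $|\Delta|$.

Every pair separated by $Z$ is separated by $X$ or $Y$. For $g,g'$ that pass Step 3, therefore,
$$\mathbf E[y\mid g,g']\le\frac1{2r}\sum_e\ell'_{t,e}\left(|\chi_e^\top g|+|\chi_e^\top g'|\right).$$
We have $\mathbf E[gg^\top]=A_t^{-1}$, so $\mathbf E|\chi_e^\top g|\le\sqrt{\omega_t(e)}$. This bounds the expected loss by $\gamma z_t$. Cauchy–Schwarz also gives $\mathbf E[\alpha^2|\chi_e^\top g|]\le\sqrt3\,a\sqrt{\omega_t(e)}$. Together with $y^2\le y$ and $|c|\le2$, this gives the bound on $\mathbf E\Delta^2$.

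For $g,g'$ that pass Step 3, we have $\mathbf E[\mathbf 1_X\mid g]=(g+r\mathbf 1_V)/(2r)$, and similarly for $Y$. Laplacians annihilate $\mathbf 1_V$, so (8) implies
$$\mathbf E[10r^2cy\mid g,g']=g^\top\mathcal L(\ell'_t)g'.$$
Averaged over all $g,g'$, we have $\mathbf E[\alpha\alpha'\,g^\top\mathcal L(\ell'_t)g']=x^\top\mathcal L(\ell'_t)x$. The only bias thus comes from declining in Step 3.

Since $(A_t^{-1})_{vv}\le n/\Lambda$, Hoeffding's inequality bounds the probability of that event by $4ne^{-18\iota}$. Since $\|g\|_2^2,\|g'\|_2^2\le n^2/\Lambda$ and $\|\mathcal L(\ell'_t)\|\le4$, we always have
$$|\alpha\alpha'\,g^\top\mathcal L(\ell'_t)g'|\le4n^3a/\Lambda\le4a.$$
The bound on the bias follows. $\square$

*Proof of Proposition 3.* We first show that all rounds are accurate with probability at least $1-\delta'/2$. Note that $I\preceq B_t\preceq7TI$.

Fix a unit vector $x$ and a power of two $h\in[1,14T]$. Consider the martingale that sums $\Delta-\mathbf E\Delta$ over the accurate rounds $s$ with $x^\top B_sx\le h$. Whether a round is included is determined before its random choices, and $a\le2h$ in each included round. By Lemma 6 and (11), the increments are $O(hn^2\iota/\Gamma)$ and the total conditional variance is $O(h^2(n\iota)^{5/2}/\Gamma)$.

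Let $x$ range over a net of the unit sphere whose mesh is a sufficiently small multiple of $T^{-2}$. There are $e^{O(n\iota)}$ pairs $(x,h)$. Apply Fact 3 with $u=O(n\iota)$ and a union bound. With probability at least $1-\delta'/2$, all these martingales stay within
$$O\left(h\sqrt{\frac{(n\iota)^{7/2}}\Gamma}+\frac{hn^3\iota^2}\Gamma\right)\le\frac{\varepsilon h}8,$$
provided $C_0$ is large. The total bias is at most $32nTe^{-18\iota}h\le\varepsilon h/8$.

On this event, suppose $t$ is the first round that is not accurate. For $x$ in the net, choose $h$ with $x^\top B_tx\le h<2x^\top B_tx$. As $B_s\preceq B_t$, all rounds $s<t$ are included in the martingale for $(x,h)$. Hence, at the start of round $t$,
$$|x^\top(\hat{\mathcal L}-\mathcal L(G'_t))x|\le\tfrac\varepsilon2\,x^\top B_tx.$$
The first bound of Lemma 6 shows that this error matrix has norm $O(T^2)$. The inequality therefore extends from the net to all unit vectors, with $\varepsilon$ in place of $\varepsilon/2$. This is (9), a contradiction.

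Part (a) now follows from Lemma 4. By Lemma 6 and (11), the tracker's conditional expected losses sum to $O(\Gamma\sqrt{n\iota})=O(n^4\iota^4)$. Applying (2) with $\delta'/2$ gives part (b).

For part (c), observe that $\sum_{C\in\mathcal P_t}\ell_t(C)=2\|\ell'_t\|_1$. By Lemma 5, the rounds with $k/2<|\mathcal P_t|\le k$ contribute $O(\Lambda\iota)$. Sum over the $O(\log n)$ powers of two $k$. $\square$

## D Lower Bounds

*Proof of Theorem 2.* In both constructions below, each round gives weight $1$ to at most one random pair and weight $0$ to the others, so Assumption 1 holds. We use the chain rule for the Kullback–Leibler divergence, Pinsker's inequality, and the Bernoulli bound $\mathrm{kl}(\mu,\nu)\le(\mu-\nu)^2/(\nu(1-\nu))$.

*A star.* Take a star with $k=n-1$ leaves. Put $p=1/(2k)$ and $\epsilon=\frac15\min\{1,\sqrt{k/(pT)}\}$. Under $\mathbf P_0$, each edge of the star is drawn with probability $p$. Under $\mathbf P_i$, the probability of the edge to leaf $i$ is lowered to $(1-\epsilon)p$.

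Identify each cut with a nonempty set $S$ of leaves. Under $\mathbf P_i$, every $S\ne\{i\}$ has mean loss at least $\epsilon p$ more than $\{i\}$. A play of $S$ adds at most $4\epsilon^2p/|S|$ to $\mathrm{KL}(\mathbf P_0\|\mathbf P_i)$ if $i\in S$, and nothing otherwise. The average divergence over $i$ is thus at most $4\epsilon^2pT/k\le4/25$.

For a uniformly random $i$, the expected fraction of rounds in which $\{i\}$ is played is consequently at most $1/k+\sqrt{2/25}<2/3$. The expected regret is at least
$$\epsilon pT/3=\Omega(\min\{T/n,\sqrt T\}).$$

*A planted bisection.* We next prove a bound of $\Omega(\min\{T/n,n^2\})$. As in bandit phase retrieval [20], the signal is quadratic in the correlation with a hidden vector, which makes it hard to detect at first.

Let $T'=\min\{T,\lfloor cn^3\rfloor\}$ for a small constant $c$, and let all losses after round $T'$ be zero. The star already gives the desired bound if $T<8n$ or if $n$ is bounded. We may therefore assume that $n$ is large and $T'\ge8n$.

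Under $\mathbf P_0$, each pair is drawn with probability $1/(4|E|)$. Let $\sigma\in\{\pm1\}^V$ be uniform subject to $\sum_v\sigma_v=0$, and put $\tau=1-n^{-2}$. Under $\mathbf P_\sigma$, the pair $uv$ is drawn with probability $(1+\tau\sigma_u\sigma_v)/(4|E|)$. For $|S|=j\le n/2$, the mean losses are
$$\mu_0=\frac{j(n-j)}{4|E|}\ge\frac1{2n},\qquad\mu_\sigma=\mu_0(1-\tau U),\qquad U=\frac{(\sum_{v\in S}\sigma_v)^2}{j(n-j)}\le1.$$
Hoeffding's inequality for sampling without replacement gives $\Pr[U\ge u]\le2e^{-un/4}$. Splitting at $U=1/2$, we obtain
$$\mathbf E_\sigma\,\mathrm{kl}(\mu_0,\mu_\sigma)\le2\mu_0\,\mathbf E\frac{U^2}{1-\tau U}\le4\mu_0\left(\mathbf EU^2+n^2e^{-n/8}\right)=O(\mu_0/n^2).$$

Stop the transcript when the player's total loss reaches $B=\lceil T'/(8n)\rceil$, or after round $T'$. Under $\mathbf P_0$, the values $\mu_0$ of the cuts played sum to at most $B$ in expectation. The divergence between the stopped transcripts, averaged over $\sigma$, is therefore $O(B/n^2)$. This is at most $1/8$ when $c$ is small.

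Under $\mathbf P_0$, the total loss stochastically dominates a binomial variable with parameters $T'$ and $1/(2n)$. It therefore reaches $B$ with probability at least $1/2$. By Pinsker's inequality, it does so under the planted distribution with probability at least $1/4$.

The player's expected loss is thus at least $T'/(32n)$. The cut defined by $\sigma$ has expected loss $T'/(16|E|)=O(T'/n^2)$. The expected regret is $\Omega(T'/n)$, and taking the larger of our two lower bounds proves the theorem. $\square$
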